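# Double Scaling without the Transportation Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ahuja, Goldberg, Orlin, and Tarjan proved that a minimum-cost circulation can be found in $O(nm\log\log U\log(nC))$ time, with arithmetic at unit cost, in a network with $n$ vertices, $m$ arcs, integer capacities at most $U$, and integer costs of magnitude at most $C$. We give a short proof of this theorem for the whole range of the parameters. Their proof first converts the network into an uncapacitated bipartite one. We work on the given network, and let each vertex keep a reserve of excess proportional to its degree. The conversion, the bipartite analysis, and the modified dynamic trees all become unnecessary, and the same algorithm handles very large $U$. Apart from flow decomposition, the only result used without proof is the time bound for ordinary dynamic trees.

## 1. Introduction

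In the *minimum-cost circulation problem* we are given a directed graph $G=(V,E)$ with $n$ vertices and $m$ arcs, in which every arc $a=(v,w)$ has a reversal $\bar a=(w,v)$. Each arc has an integer *capacity* $u(a)$ with $0\le u(a)\le U$, and an integer *cost* $c(a)=-c(\bar a)$ with $|c(a)|\le C$. As in [1], we take $U\ge4$ and $C\ge2$, use base-two logarithms, and charge unit time for an arithmetic operation. We discard loops and isolated vertices, so that $2\le n\le m$. The number of arcs leaving $v$ is denoted by $d(v)$; thus $\sum_v d(v)=m$.

A *pseudoflow* is a function $f$ on the arcs with $f(a)\le u(a)$ and $f(a)=-f(\bar a)$. Any increase in $f(a)$ is understood to decrease $f(\bar a)$ equally. The *excess* of a vertex $v$ is
$$e_f(v)=\sum_{(w,v)\in E}f(w,v).$$
The excesses sum to zero, and $f$ is a *circulation* if they all vanish. We seek a circulation minimizing $\frac12\sum_a c(a)f(a)$.

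Edmonds and Karp [5] solved this problem in polynomial time by scaling capacities. Goldberg and Tarjan [8] obtained a bound of $O(nm\log(n^2/m)\log(nC))$ by scaling costs, using the approximate optimality of Tardos [14] and Bertsekas [2]. Gabow and Tarjan [6] combined the two kinds of scaling, and Ahuja, Goldberg, Orlin, and Tarjan [1] then reached $O(nm\log\log U\log(nC))$. For polynomially bounded data, much faster algorithms are now known. They take almost-linear time [3,11] or, in a recent preprint, near-linear expected time [15]; there is also a randomized combinatorial algorithm taking $n^{2+o(1)}$ time [9]. These results need far heavier tools. Their bounds either restrict $U$ or contain a power of $\log U$, so they do not give the bound of [1] for every $U$.

We reprove that bound. Under the assumptions above, our algorithm is deterministic and runs in $O(nm\log(\min\{n,\log U\})\log(nC))$ time. This covers both cases of Corollary 5.2 of [1].

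The difficulty in scaling capacities inside a cost-scaling step is the following. The analysis of cost scaling needs every vertex of negative excess to have its original price. But each new bit of the capacities forces flow onto some arcs, and this can make the excess negative at a vertex whose price has already changed. In [1] the difficulty is avoided by passing to a transportation problem, which has no capacities but has a new vertex for every arc. The rest of the analysis, and the data structure, must then be adapted so as not to pay for these vertices. The alternative treatment of capacities in Section 6 of [1] has a factor of $\log U$ in its running time.

Our remedy is to have a vertex save in advance what the next bit may take from it. While the unit of flow is $\Delta>1$, a vertex $v$ may change its price only if it holds an excess of at least $\Delta d(v)$. The next bit takes away at most half of this amount, and the other half is the reserve needed for the unit $\Delta/2$.

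The closest precedent for the reserve is the "visible excess" of Cheriyan, Hagerup, and Mehlhorn [4], whose maximum flow algorithm adds edges gradually and withholds excess for the edges still to come. Henzinger, Rao, and Wang [10] combine excess scaling with thresholds proportional to degree, for a different purpose. Our other ingredients are known: cost scaling, the invariants of Lemma 3.1, and the path argument in Lemma 4.2 come from [8]; trees of bounded size come from [7]; and the depth-first search through a stack of such trees comes from [1]. We prove what we need about each of them, citing only the running time of the tree operations.

Section 2 reduces the problem to one step of cost scaling. Section 3 gives the algorithm for this step, Section 4 counts its operations, and Section 5 implements them. Section 6 compares the proof with the original one.

## 2. The Refinement Problem

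Given *prices* $p:V\to\mathbb R$, the *reduced cost* of an arc is
$$c_p(v,w)=c(v,w)-p(v)+p(w).$$
With this choice of signs, prices will rise. A circulation $f$ is *$\varepsilon$-optimal* for $p$ if $c_p(a)\ge-\varepsilon$ whenever $f(a)<u(a)$.

An instance of the *refinement problem* consists of a number $\varepsilon>0$, integer capacities $0\le u(a)\le2U$ on $G$, and antisymmetric costs, not necessarily integral, such that
$$c(a)\ge-2\varepsilon\quad\text{whenever }u(a)>0. \tag{1}$$
A solution is an integral circulation together with prices for which it is $\varepsilon$-optimal.

**Lemma 2.1.** A minimum-cost circulation can be found by solving $O(\log(nC))$ refinement problems, with $O(m)$ additional time for each.

*Proof.* Maintain an integral circulation $f_0$ that is $2\varepsilon$-optimal for prices $p_0$. Initially $f_0=0$, $p_0=0$, and $2\varepsilon$ is the least power of two not below $C$. The capacities $u-f_0$ and the costs $c_{p_0}$ form a refinement problem. Adding its solution to $(f_0,p_0)$ makes $f_0$ $\varepsilon$-optimal. Stop if $\varepsilon<1/n$; otherwise halve $\varepsilon$ and repeat.

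At the end, consider a simple cycle of arcs with $f_0(a)<u(a)$. Its cost equals its reduced cost, which is at least $-n\varepsilon>-1$. Being an integer, its cost is nonnegative. By flow decomposition, every circulation is $f_0$ plus a nonnegative combination of such cycles. Hence $f_0$ has minimum cost. □

From now on $u$, $c$, and $\varepsilon$ refer to one refinement problem.

## 3. An Augmenting Path Algorithm with Reserves

The algorithm maintains *visible capacities* $\hat u\le u$, a pseudoflow $f$, prices $p$, and a *reserve* $q(v)$ for each vertex. All are initially zero, and all but the prices remain integral. Write $e=e_f$ and $r=\hat u-f$. An arc $a$ is *eligible* if $r(a)>0$ and $c_p(a)<0$.

Let
$$L=\lfloor\log U\rfloor+2,\qquad z=\min\{L,n\},$$
so that every capacity is less than $2^L$. If $L\le n$, we perform one *phase* for each of $\Delta=2^{L-1},\dots,2,1$. If $L>n$, we perform only the phase $\Delta=1$. A phase consists of the following steps.

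**Step 1 (reveal).** For each arc $a$, increase $\hat u(a)$ to $\Delta\lfloor u(a)/\Delta\rfloor$, and if $c_p(a)<0$, increase $f(a)$ by the same amount. For each vertex $v$, set $q(v)=\Delta d(v)$ if $\Delta>1$, and $q(v)=0$ if $\Delta=1$.

**Step 2 (start).** If $e\le q$ everywhere, end the phase. Otherwise choose $s$ with $e(s)>q(s)$, and let $P$ be the path consisting of $s$ alone.

**Step 3 (extend).** Extend $P$ along eligible arcs until no eligible arc leaves its last vertex $t$. If $e(t)<q(t)$, go to Step 5.

**Step 4 (relabel).** Increase $p(t)$ by $\varepsilon$. If $t\ne s$, remove $t$ from $P$. Go to Step 3.

**Step 5 (augment).** Increase $f$ on every arc of $P$ by
$$\delta=\min\Bigl\{e(s)-q(s),\;\; q(t)-e(t),\;\; \min_{a\in P}r(a)\Bigr\}.$$
Go to Step 2.

**Lemma 3.1.** The algorithm maintains the following properties.

(i) $r\ge0$, and $c_p(a)\ge-\varepsilon$ whenever $r(a)>0$.

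(ii) An arc can become eligible only when its tail is relabeled. Just after a vertex is relabeled, no eligible arc enters it.

(iii) There is no cycle of eligible arcs.

*Proof.* Initially $r=0$. Step 1 leaves $r$ unchanged on arcs of negative reduced cost and does not decrease it elsewhere. Step 5 keeps $r\ge0$ and increases $r$ only on reversals of eligible arcs, which have positive reduced cost. So these steps preserve (i) and make no arc eligible.

In Step 4, consider the arcs with $r>0$. Those leaving $t$ had reduced cost at least $0$, and now have reduced cost at least $-\varepsilon$. Those entering $t$ had reduced cost at least $-\varepsilon$, and now have reduced cost at least $0$. This proves (i) and (ii). By (ii), a new eligible cycle would have to pass through the vertex just relabeled, and could not enter it. □

In particular, during the search $P$ is always a simple path of eligible arcs.

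## 4. Bounds on Relabelings and Augmentations

If $L\le n$, then Step 1 raises each visible capacity by $0$ or $\Delta$. At most one of two opposite arcs has negative reduced cost, so in this case
$$\text{Step 1 changes }e(v)\text{ by at most }\Delta d(v). \tag{2}$$
The reserves were chosen to absorb this change.

**Lemma 4.1.** Between steps, $p(v)>0$ implies $e(v)\ge q(v)$.

*Proof.* A vertex is relabeled only when $e\ge q$ there. An augmentation lowers only $e(s)$, and not below $q(s)$. It remains to consider Step 1. In the first phase, all prices are still zero at that step. In a later phase, a vertex of positive price enters the step with $e(v)\ge2\Delta d(v)$, and by (2) leaves it with $e(v)\ge\Delta d(v)\ge q(v)$. □

**Lemma 4.2.** Over all phases together, each vertex is relabeled at most $3n$ times. Consequently arcs become eligible at most $3nm$ times in all.

*Proof.* Suppose $t$ is about to be relabeled, so that $e(s)\ge1$ and $e(t)\ge0$. Let $g$ be obtained from $f$ by sending one unit along $P$; if $t=s$, then $g=f$. We have $g\le\hat u$, $e_g(s)\ge0$, and $e_g(t)>0$.

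Let $X$ be the set of vertices from which $t$ can be reached along arcs with $g>0$. No such arc enters $X$, so $\sum_{v\in X}e_g(v)\le0$. Hence some $x\in X$ has $e_g(x)<0$. This vertex is neither $s$ nor $t$, so $e(x)<0$, and Lemma 4.1 gives $p(x)=0$.

Take a simple path from $x$ to $t$ along arcs with $g>0$, and let $a=(v,w)$ be one of its arcs. Since $u(a)\ge g(a)>0$, condition (1) gives $c(a)\ge-2\varepsilon$. Also $c_p(a)\le\varepsilon$. This is clear if $a$ is on $P$. Otherwise $f(a)\ge g(a)>0$, so $r(\bar a)>0$ and Lemma 3.1(i) applies to $\bar a$. Therefore
$$p(w)-p(v)=c_p(a)-c(a)\le3\varepsilon.$$
Summing along the path gives $p(t)\le3(n-1)\varepsilon$, which proves the first claim. The second follows from Lemma 3.1(ii). □

**Lemma 4.3.** There are at most $4mz$ augmentations.

*Proof.* Suppose $L\le n$. A phase begins with $e(v)\le2\Delta d(v)$ for all $v$. By (2), the sum $\sum_v\max\{e(v)-q(v),0\}$ is at most $3m\Delta$ after Step 1. Each augmentation lowers this sum by $\delta$. By induction, all values of $\hat u$, $f$, and $q$ during the phase are multiples of $\Delta$, so $\delta\ge\Delta$. Thus each of the $z$ phases has at most $3m$ augmentations.

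Suppose $L>n$, so that there is one phase and $z=n$. An augmentation either makes an eligible arc ineligible, or makes $e=q$ at $s$ or $t$. The first happens at most $3nm$ times by Lemma 4.2. The second happens at most $n$ times, since no later augmentation starts or ends at that vertex. □

**Theorem 4.4.** The algorithm solves the refinement problem.

*Proof.* It terminates by Lemmas 3.1(iii), 4.2, and 4.3. At the end $\hat u=u$ and $e\le q=0$. Since the excesses sum to zero, $f$ is a circulation. It is $\varepsilon$-optimal by Lemma 3.1(i). □

## 5. Implementation with Dynamic Trees

Since there are $O(mz)$ augmentations, we can afford $O(n/z)$ operations for each. We achieve this, in the amortized sense, by grouping eligible arcs into trees of at most $z$ vertices.

We use the following result of Sleator and Tarjan [12,13], in the form given in [7]. Consider a forest of rooted trees on $V$ whose arcs point toward the roots and carry numerical values. The *tree operations* are these:

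- Find the root, or the number of vertices, of the tree containing a given vertex.
- *Link* a root to a vertex of another tree by an arc of given value.
- Read the value of a forest arc, or *cut* the arc from the forest.
- Add a number to all values on the path from a given vertex to its root.
- Find an arc of least value on such a path, breaking ties toward the root.

Starting from one-vertex trees, $\ell$ operations take $O(n+\ell\log z)$ time, provided that no tree ever has more than $z\ge2$ vertices.

Our forest consists of eligible arcs, and the value of $a$ is $r(a)$. For a forest arc, $f(a)=-f(\bar a)$ is computed from this value when needed, and is written back when the arc is cut. Everything else, including the excesses, is stored explicitly. Step 1 does not disturb the forest, because it changes $r$ on no eligible arc.

The path $P$ follows a forest arc whenever there is one, and we store only its other arcs $a_1,\dots,a_k$, on a stack. Let $x_0=s$, and let $x_i$ be the head of $a_i$. Then $P$ runs from $x_0$ to the root of its tree, crosses $a_1$, runs from $x_1$ to the root of its tree, and so on. It ends at the root $t$ of the tree containing $x_k$. These $k+1$ trees are distinct, since $P$ is simple. Steps 2–5 are carried out as follows.

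*Start.* Empty the stack. An augmentation never creates a new vertex with $e>q$, so one pass through $V$ per phase finds all the starting vertices.

*Extend.* Find the root $t$. If an eligible arc leaves it, push that arc onto the stack and repeat. To find such arcs, each vertex keeps a pointer into its list of outgoing arcs. The pointer advances past ineligible arcs and is reset when the vertex is relabeled. By Lemma 3.1(ii), no eligible arc is missed.

*Relabel.* Scan the arcs entering $t$ and cut those in the forest. If $k>0$ and $x_k=t$, pop $a_k$. The stack now represents the path required by Step 4.

*Augment.* First, for $i=1,\dots,k$, examine the two trees that currently contain the ends of $a_i$. If together they have at most $z$ vertices, link them by $a_i$ and remove $a_i$ from the stack; otherwise say that $a_i$ *survives*. Next, compute $\delta$ and update $r$ along $P$, using $O(1)$ operations for each surviving arc and each tree on $P$. Finally, on each tree path of $P$, repeatedly cut the arc of value zero nearest the root until none remains.

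**Theorem 5.1.** The refinement problem can be solved in $O(nm\log z)$ time.

*Proof.* No tree has more than $z$ vertices, so it suffices to show that there are $O(nm)$ elementary steps and tree operations.

A forest arc is cut exactly when it ceases to be eligible. By Lemma 4.2 there are therefore at most $3nm$ links, and no more cuts than links.

Suppose that $j$ arcs survive in an augmentation. After the linking pass they join $j+1$ disjoint trees in a row. Trees only grow during the pass, so any two consecutive ones have more than $z$ vertices together. Hence $jz\le2n$. By Lemma 4.3, the total number of survivals is at most
$$4mz\cdot\frac{2n}{z}=8nm.$$

Every arc pushed onto the stack is popped in a relabeling, is linked, or survives. So there are at most $3n^2+3nm+8nm$ pushes.

The work consists of $O(1)$ operations per push, link, cut, and augmentation, $O(d(v))$ operations per relabeling of $v$ for scanning its arcs, and $O(m)$ operations for each of the at most $n$ phases. Each of these contributions is $O(nm)$. □

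**Theorem 5.2.** In a network with integer capacities at most $U$ and integer costs of magnitude at most $C$, where $U\ge4$ and $C\ge2$, a minimum-cost circulation can be found deterministically in
$$O\bigl(nm\log(\min\{n,\log U\})\log(nC)\bigr)$$
time, with arithmetic at unit cost. In particular, it can be found in $O(nm\log\log U\log(nC))$ time.

*Proof.* Combine Lemma 2.1 and Theorem 5.1. □

*Remark.* No long numbers arise. Flows, excesses, and reserves are integers of magnitude $O(mU)$. Prices and reduced costs have magnitude $O(nC)$ by Lemma 4.2, and are multiples of the final $\varepsilon$, which is at least $1/(2n)$.

## 6. Remarks

The proof shares cost scaling, capacity scaling, and dynamic trees with [1]. It does without the following parts of that paper.

(1) The transformation to a transportation problem on $n+m$ vertices (Section 2 there).

(2) The bipartite version of the Goldberg–Tarjan analysis, with bounds in terms of the smaller side (Section 3). Several of its proofs are left there to analogy with [8]; the corresponding proofs here are complete.

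(3) The redefinition of tree size to count only sinks, and the layer of virtual trees needed to support it (Section 5).

(4) The appeal to a second algorithm when $\log U>n$ (Corollary 5.2).

Lemma 4.1 is what makes the first three unnecessary. The fourth disappears because Step 5 sends as much flow as it can, so that Steps 2–5 never refer to $\Delta$ and the last phase is a complete algorithm by itself.

We have not reproved the secondary results of [1], such as the sharper bounds for the transportation problem and for nonsparse networks with very large capacities. Nor do we settle the question, raised there, of replacing $\log\log U$ by $\log\log n$.

## 7. References

[1] R. K. Ahuja, A. V. Goldberg, J. B. Orlin, and R. E. Tarjan, "Finding minimum-cost flows by double scaling," Report STAN-CS-88-1227, Stanford University, 1988; also *Math. Programming* 53 (1992), 243–266. Section and statement numbers refer to the report.

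[2] D. P. Bertsekas, "Distributed asynchronous relaxation methods for linear network flow problems," Technical Report LIDS-P-1606, M.I.T., 1986.

[3] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," arXiv:2203.00671, 2022.

[4] J. Cheriyan, T. Hagerup, and K. Mehlhorn, "An $o(n^3)$-time maximum-flow algorithm," *SIAM J. Comput.* 25 (1996), 1144–1170.

[5] J. Edmonds and R. M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems," *J. Assoc. Comput. Mach.* 19 (1972), 248–264.

[6] H. N. Gabow and R. E. Tarjan, "Faster scaling algorithms for network problems," *SIAM J. Comput.* 18 (1989), 1013–1036.

[7] A. V. Goldberg and R. E. Tarjan, "A new approach to the maximum-flow problem," *J. Assoc. Comput. Mach.* 35 (1988), 921–940.

[8] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Math. Oper. Res.* 15 (1990), 430–466.

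[9] B. Haeupler, Y. Jiang, and T. Saranurak, "Combinatorial minimum cost flow in almost-linear time on dense graphs," arXiv:2610.32556, 2026.

[10] M. Henzinger, S. Rao, and D. Wang, "Local flow partitioning for faster edge connectivity," arXiv:1704.01254, 2017.

[11] R. Kyng, S. Meierhans, M. Probst Gutenberg, and A. Sulser, "A simpler and faster min-cost flow solver via min-ratio cycles from distance oracles," arXiv:2609.23852, 2026.

[12] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. System Sci.* 26 (1983), 362–391.

[13] D. D. Sleator and R. E. Tarjan, "Self-adjusting binary search trees," *J. Assoc. Comput. Mach.* 32 (1985), 652–686.

[14] É. Tardos, "A strongly polynomial minimum cost circulation algorithm," *Combinatorica* 5 (1985), 247–255.

[15] A. Wice, "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496, 2026.
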